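# The Power of Shelflisting under Successive Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer who chooses by successive pairwise comparisons can be led to any product in her top cycle. We ask how far this extends when $m$ such buyers read one shelf of $n$ products in the same direction. For independent, uniformly random tournament preferences and $n\to\infty$, there is a sharp threshold at $m=2\log_2 n\,\ln\ln n$. With high probability, below it every product can be sold to all buyers by a list found in polynomial time, and above it no list makes them agree. In the same model we determine the asymptotically optimal profit for every $m$. We also find the threshold for a given product when preferences are independent copies of a common ranking with constant noise. For arbitrary preferences, two buyers already make the problem NP-hard, and for each fixed $m$ the best polynomial-time approximation ratio is $1/m$ unless P = NP.

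*JEL* Classification: D01; D11; D71

## 1. Introduction

Two literatures study how the order of presentation affects a decision. Choice theory describes individuals who select from lists (cf. Rubinstein and Salant, 2006; Salant, 2011). Voting theory studies a chair who orders the pairwise votes of a committee (cf. Miller, 1977; Bredereck et al., 2017). They meet in *successive choice*, where a decision maker keeps one alternative and exchanges it whenever she prefers the next. Whoever writes her list can lead her anywhere in her top cycle (Miller, 1977), and the top cycle of a large random tournament almost always contains every alternative (Moon and Moser, 1962).

A retailer, however, has one shelf for all his customers. Yang and Dimitrov (2016) formalized his problem. They proved it NP-hard under successive choice, even with one reading direction and top cycles of size four. Their reduction uses a growing number of buyers, and it does not tell us how much the order of a shelf is worth. The underlying question therefore remains: *how many different buyers can one list steer, and can that list be found?*

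We answer it for successive choosers who read in the same direction and whose preferences are known to the designer. In the worst case, the only efficient guarantee is the one obtained by serving a single buyer. For every fixed $m\ge2$, it is NP-hard to tell whether all $m$ buyers can be led to a given product or no two of them can (Theorem 1).

Our main results concern random preferences, where the answer is quite different. Suppose that each buyer agrees with a common quality ranking on each pair of products independently, with a fixed probability $q\in[1/2,1)$. As $n\to\infty$, tailoring the shelf adds, to first order,
$$H=\frac{\ln n\,\ln\ln n}{\ln(1/q)}$$
buyers to the sales that a product achieves on the best list chosen in advance, until the market is exhausted (Theorem 2). For uniformly random preferences ($q=1/2$) we obtain more:

- an all-or-nothing threshold at $m=2H$, for all products at once (Theorem 3);
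- an asymptotic formula for the optimal profit under any given profit function (Theorem 4);
- the exact asymptotic gain in sales from tailoring, for every market size (Theorem 5).

Polynomial-time algorithms approach all these bounds to any fixed accuracy. Table 1 collects the results.

The factor $\ln\ln n$ has a simple source. Let $q=1/2$ and put the promoted product last, so that half of the buyers take it. Buyers forget the beginning of a typical list exponentially fast, which suggests that only the last few positions matter. But a product in the $r$-th position from the end delivers a buyer if it beats everything in between and then loses to the promoted product. This has probability of order $2^{-r}$, so the best of $n$ candidates delivers about $(\log_2 n)/r$ buyers. Summing over $r\le\log_2 n$ gives $H$. We show that these gains can be collected together, and that no list gets more out of its distant positions.

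| Preferences | Quantity | Value |
|---|---|---|
| Arbitrary, $m$ fixed | Best approximation ratio, if P $\ne$ NP | $1/m$ |
| Noisy ranking | Maximum sales of a given product | $\sim\min\{m,\sigma m+H\}$ |
| Uniform | Threshold for making all buyers agree | $\sim2\log_2 n\,\ln\ln n$ |
| Uniform | Optimal profit | formula (6) |
| Uniform | Maximum sales of a given product, minus $m/2$ | $\sim\min\{m/2,G+H\}$ |

*Table 1. Overview. The last four rows hold with high probability as $n\to\infty$. The share $\sigma$ is defined in Theorem 2, and $G=(1+\sqrt3/2)\sqrt{2m\ln n}$.*

Apart from Yang and Dimitrov (2016), the closest work concerns balanced knockout tournaments. Vassilevska Williams (2010) and Kim et al. (2017) study who can be made to win one tournament drawn from the noise model used here. Blažej et al. (2024) study the parameterized complexity of fixing several tournaments with one seeding, a problem that is already hard for one. We know of no earlier threshold for controlling several tournaments with one list. The term $G$ has the form of the ground state energy of a generalized random energy model (cf. Derrida, 1985; Capocaccia et al., 1987). We borrow from that literature the level-by-level union bound and the greedy search (cf. Addario-Berry and Maillard, 2020).

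Section 2 introduces the model and Section 3 treats arbitrary preferences. Section 4 develops the main bounds for noisy rankings, and Section 5 sharpens them for uniform preferences.

## 2. Lists, random preferences, and successive choice

**Products and lists**

There is a set $P$ of $n$ products and a set $B$ of $m$ buyers. A *list* is an ordering of $P$, and every buyer reads it from left to right. We number positions from the right and write $L=(x_n,\dots,x_1)$. A *tail* is a sequence $(x_r,\dots,x_1)$ of distinct products. Tails are always extended on the left.

**Preferences**

Each buyer $b$ has a tournament preference $\succ_b$, that is, a complete and asymmetric relation on $P$. We say that $x$ *beats* $y$ for her if $x\succ_b y$. Her *top cycle* is the smallest nonempty set whose members beat all products outside it.

In a *noisy market* the products are ranked by quality. For each buyer and each pair of products, independently, the better product wins with probability $q\in[1/2,1)$ and the worse one with probability $p=1-q$. The market is *uniform* if $q=1/2$. We write
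$$\ell=\log_{1/q}n,\qquad H=\ell\ln\ln n,\qquad \rho=1-p^2 .$$

The parameter $q$ is fixed. The number of buyers, the profits and any designated product may depend on $n$ in any way, but not on the random preferences. *With high probability* (whp) means with probability tending to $1$ as $n\to\infty$. Implicit constants may depend on $q$ and on accuracy parameters. Algorithms for noisy markets receive $q$, the quality ranking and the preferences.

**Choices**

A buyer puts the first product she reads into a register. Each later product replaces the content of the register if it beats it. She purchases the final content.

Let $y_r=y_r(b)$ be the product that $b$ would choose from the tail $(x_r,\dots,x_1)$, so that her purchase is $y_n$. Then
$$y_r=\begin{cases}x_r&\text{if }x_r\text{ beats all of }x_{r-1},\dots,x_1,\\ y_s&\text{if }s<r\text{ is the largest index with }x_s\succ_b x_r.\end{cases}\tag{1}$$
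We denote by $N_L(S)$ the number of buyers who purchase a product of $S\subseteq P$ from $L$. We abbreviate $N_L(\{z\})$ to $N_L(z)$ and put $N^*(z)=\max_L N_L(z)$.

**Two inequalities**

Let $Y$ be a sum of independent mean-zero variables, each at most $c$ in absolute value, and let $\nu$ be its variance.

- *Bernstein's inequality* (cf. Boucheron et al., 2013, Chapter 2). For $\tau>0$, $\Pr(Y\ge\sqrt{2\nu\tau}+c\tau)\le e^{-\tau}$.
- *Kolmogorov's converse inequality* (cf. Stout, 1974, Theorem 5.2.2). For every $\gamma>0$ there is $a_0$ such that $\Pr(Y\ge a\sqrt\nu)\ge e^{-(1+\gamma)a^2/2}$ whenever $a_0\le a\le\sqrt\nu/(a_0c)$.

## 3. Problem formulation and hardest shelflistings

We study the optimization version of the problem called SE-PA-$f^{SC}$ by Yang and Dimitrov (2016).

> **Single-Enter Product Arrangement**
>
> **Input:** Products $P$, profits $\mu:P\to\mathbb Q_{>0}$, and a tournament preference for each of $m$ buyers.
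>
> **Task:** Find a list $L$ that maximizes $\sum_{x\in P}\mu(x)N_L(x)$.

Our reduction starts from the following problem. It is NP-hard because it contains three-dimensional matching with pairwise consistent triples (cf. Garey and Johnson, 1979, problem SP1).

> **Tripartite Triangle Partition**
>
> **Input:** A tripartite graph with parts $U$, $V$ and $W=\{w_1,\dots,w_t\}$, each of size $t$.
>
> **Question:** Can the vertices be partitioned into $t$ triangles?

**Theorem 1** *A list earning at least $1/m$ of the optimal profit can be found in polynomial time. For every fixed $m\ge2$, it is NP-hard to distinguish $N^*(z)=m$ from $N^*(z)\le1$ for a given product $z$. Hence, for every fixed $\varepsilon>0$, guaranteeing the fraction $1/m+\varepsilon$ is NP-hard.*

**Proof.** Every buyer purchases from her top cycle. She can be led to any member of it: list the other products first, and then follow a Hamiltonian cycle of the top cycle so that each product beats its predecessor (cf. Miller, 1977). Doing this for the most profitable product that lies in some top cycle proves the first statement.

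For the second, take an instance of Tripartite Triangle Partition. We first build a gadget $A$. Its products are the vertices in $U\cup V$, the *gates* $\alpha_j,\beta_j$ and their *guards* $\alpha_j',\beta_j'$, for $1\le j\le t$. Gates and guards are called *markers*, and their *standard order* is
$$\alpha_1,\alpha_1',\beta_1,\beta_1',\ \dots,\ \alpha_t,\alpha_t',\beta_t,\beta_t' .$$
The tournament on $A$ obeys the following rules and is otherwise arbitrary.

- A guard loses to its own gate and beats every other product that is not a guard.
- Both $\alpha_j$ and, if $j<t$, $\alpha_{j+1}$ beat $\beta_j$.
- Within $U\cup V$, the gate $\alpha_j$ loses exactly to the neighbors of $w_j$ in $U$, and $\beta_j$ beats exactly the neighbors of $w_j$ in $V$.
- A product $v\in V$ beats $u\in U$ exactly when they are adjacent.

**Claim** *A triangle partition exists if and only if $\beta_t$ is chosen from some ordering of $A$ that has the markers in standard order.*

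**Proof of the Claim.** ($\Rightarrow$) Given triangles $\{u_j,v_j,w_j\}$, concatenate the blocks $(\alpha_j,\alpha_j',u_j,v_j,\beta_j,\beta_j')$. Every product other than a guard enters the register, and $\beta_t$ is chosen.

($\Leftarrow$) A guard in the register can be replaced only by another guard, because its gate has already passed. So no guard ever enters the register, and each gate is in the register when its guard is read. The register thus moves from $\alpha_j$ to $\beta_j$ through products of $U\cup V$. There is at least one such product, since $\alpha_j$ beats $\beta_j$. The first is a neighbor of $w_j$ in $U$, and the last is a neighbor of $w_j$ in $V$. These $t$ sequences are disjoint and $|U\cup V|=2t$, so each has exactly two members. The second beats the first, so they form a triangle with $w_j$. This proves the Claim.

The market consists of $m$ disjoint copies $A_1,\dots,A_m$ of the gadget and one more product $z$. Consider buyer $i$. Let $c_0$ be the copy of $\beta_t$ in $A_i$. Let $c_1,\dots,c_h$ be the markers of $A_{i+1},\dots,A_m$, copy after copy in standard order, followed by $c_h=z$. On $A_i$ she has the gadget's tournament. Within $A_i\cup\{c_1,\dots,c_s\}$, the product $c_s$ beats only $c_{s-1}$. The products in $A_i\cup\{c_1,\dots,c_h\}$ are *relevant* to her and beat all others, which therefore do not affect her choice.

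In an ordering of $A_i\cup\{c_1,\dots,c_s\}$, the product $c_s$ cannot win from the first position. It is therefore chosen exactly when it comes last and $c_{s-1}$ is chosen from the products before it. By induction, buyer $i$ purchases $z$ exactly when her relevant products appear as an ordering of $A_i$ from which $c_0$ is chosen, followed by $c_1,\dots,c_h$.

If a triangle partition exists, list $A_1,\dots,A_m$ as in the Claim and put $z$ last. Then everybody purchases $z$. Conversely, suppose that buyers $i<j$ both purchase $z$. Buyer $i$ forces the markers of $A_j$ into standard order, and buyer $j$ chooses the copy of $\beta_t$ from $A_j$. By the Claim, a triangle partition exists.

For the last statement, give $z$ profit $1$ and every other product profit $\varepsilon/2$. ■

## 4. Noisy consumers and the reach of a shelf

We now turn to noisy markets. A list fixed in advance is quickly forgotten (Lemma 1). A tailored list can change the choices of about $H$ buyers through its distant positions, but no more (Lemma 2), and the designer may select these buyers freely (Lemma 3).

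**Lemma 1** *Fix a list and indices $r'\ge r>j$. Let a buyer read the list twice, starting at $x_r$ and at $x_{r'}$. The probability that her two registers differ after $x_{r-j}$ is read is at most $\rho^j$. Consequently,*
$$\Pr(y_s\ne y_r\text{ for some }s>r)\le\rho^{r-1}/p^2 .$$

**Proof.** When one of $x_{r-1},\dots,x_{r-j}$ is read, its comparisons with products on its left have not yet been used. So it enters both registers with conditional probability at least $p^2$. Equal registers stay equal, which proves the first statement. For the second, sum $\Pr(y_{s+1}\ne y_s)\le\rho^{s-1}$ over $s\ge r$. ■

For a constant $C>0$, put
$$R=\min\{n,\lceil C\ln(2+m/\ell)\rceil\}.$$
For every $\gamma>0$ we have $\ln^2(2+u)\le\gamma\sqrt u+O(1)$ and $\sqrt{u\ln(2+u)}\le\gamma u+O(1)$. Taking $u=m/\ell$ and using $\ell=o(H)$ gives
$$R^2\ell=o(\sqrt{m\ell}+H),\qquad \sqrt{mR\ell}+R\ell=o(m+H).\tag{2}$$

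**Lemma 2** *(a) Fix $\delta\in(0,1)$ and a sufficiently large $C$. Whp, for every list, at most $H/(1-\delta)+O(R\ell)$ buyers have $y_n\ne y_R$.*

*(b) Fix $\varepsilon>0$ and a non-random family of at most $n$ subsets of $P$. Whp, every list $L$ and every set $S$ in the family satisfy*
$$N_L(S)\le\mathbb E N_L(S)+H+\varepsilon(m+H),$$
*where the expectation is taken with $L$ held fixed.*

**Proof.** (a) We may assume $R<n$. Fix a list. Let $g_b$ be the least $g\ge1$ with $y_{R+g}(b)\ne y_R(b)$, and let $g_b=\infty$ if there is none. If $g_b=g$, then by (1) the product $x_{R+g}$ beats all $g$ products $x_{R+g-1},\dots,x_R$. With $\eta=\rho^{R-1}/p^2$, Lemma 1 therefore gives
$$\Pr(g_b=g)\le\min\{q^g,\eta\}\le q^{(1-\delta/2)g}\eta^{\delta/2}.$$
Hence, for large $C$,
$$\sum_{g\ge1}q^{-(1-\delta)g}\Pr(g_b=g)\le\eta^{\delta/2}\sum_{g\ge1}q^{\delta g/2}\le\frac{\ln(1/q)}{2+m/\ell}\le\frac{\ln n}{m}.\tag{3}$$

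Let $Z_r=\sum_{b:\,g_b\le r}g_b$. Since buyers are independent,
$$\mathbb E\,q^{-(1-\delta)Z_r}\le(1+(\ln n)/m)^m\le n.$$
Moreover, $Z_r$ depends on the list only through its last $\min\{n,R+r\}$ products, for which there are at most $n^{R+r}$ choices. Apply Markov's inequality at the level $n^{R+r+3}$, and take a union bound over these choices and over $r\le n$. Whp, every list satisfies
$$Z_r\le\frac{(R+r+3)\ell}{1-\delta}\qquad\text{for all }r\ge1.\tag{4}$$
Here the case $r>n$ follows from $Z_r=Z_n$.

Put $T=\lceil2\log_{1/q}(mn)\rceil$. Summation by parts and (4) yield
$$|\{b:g_b\le T\}|=\frac{Z_T}{T}+\sum_{r=1}^{T-1}\frac{Z_r}{r(r+1)}\le\frac{\ell}{1-\delta}\,(R+4+\ln T).\tag{5}$$
As $T=O(R\ln n)$, this is at most $H/(1-\delta)+O(R\ell)$.

If $T<g_b<\infty$, then for buyer $b$ some product beats all of $x_{R+T-1},\dots,x_R$. For a fixed set of $T$ products, the probability that at least $\lceil4\ell\rceil$ buyers have a product beating the whole set is at most
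$$(mnq^T)^{\lceil4\ell\rceil}\le q^{2T\ell}=n^{-2T}.$$
There are at most $n^T$ such sets. So whp every list has only $O(\ell)$ buyers of this kind, and (a) follows.

(b) Apply Bernstein's inequality with $\tau=(R+2)\ln n$ to each tail of length $R$ and each $S$. Whp, the number of buyers with $y_R\in S$ always exceeds its expectation by at most $O(\sqrt{mR\ell}+R\ell)$. That expectation equals $\mathbb EN_L(S)$ if $R=n$. Otherwise it is at most $\mathbb EN_L(S)+m\eta$, and $m\eta=O(\ell)$ by (3). Now use (2) and part (a) with a small $\delta$. ■

For the construction, put $K=\lceil\ln^2\ell\rceil$.

**Lemma 3** *Fix $\delta\in(0,1)$ and let $m\le\ell^2$. Let $P_0$ and $Q$ be disjoint non-random sets of products with $|Q|\ge n/\ell^3$. Suppose that a tail $(x_{3K},\dots,x_1)$ in $P_0$ and a set $B'$ of at most $(1-\delta)H$ buyers are selected using only comparisons within $P_0$, and that $x_{3K},\dots,x_{K+1}$ are non-random.*

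*In polynomial time, using only products and comparisons within $P_0\cup Q$, this tail can be extended to a tail $X$. In turn, $X$ can be completed to a list $L$, so that:*

*(i) whp, every buyer in $B'$ chooses $x_1$ from $X$, and every other buyer $b$ chooses $y_{3K}(b)$;*

*(ii) with probability $1-n^{-\omega(1)}$, every buyer chooses the same product from $L$ as from $X$.*

**Proof.** Partition $B'$ into groups $B_r$, for $K^2<r\le\ell$, with $|B_r|\le(1-\delta/2)\ell/r$. This is possible for large $n$, because
$$\sum_{K^2<r\le\ell}\left\lfloor\frac{(1-\delta/2)\ell}{r}\right\rfloor=(1-\delta/2-o(1))H .$$
Set $B_r=\emptyset$ for all other $r$.

Reserve $\lceil\ell^2\rceil$ products of $Q$. Divide the rest evenly into pools $Q_r$, for $3K<r\le\ell+K$, so that pools with larger indices contain better products. Each pool has $n^{1-o(1)}$ members. For increasing $r$, take as $x_r$ the first candidate in $Q_r$ that passes two tests:

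- for every buyer in $B_r$, it beats $x_{r-1},\dots,x_2$ and loses to $x_1$;
- for every buyer in $B_{r-1}\cup\dots\cup B_{r-K}$, it loses to $x_{r-1}$.

If no candidate passes, take the first one. Only the comparisons named in the tests are inspected. Finally, add the reserved products on the left to obtain $X$, and then all unused products in a predetermined order to obtain $L$.

*All steps succeed.* The comparisons tested at step $r$ are new, and they are disjoint for different candidates. Each candidate is better than $x_{r-1},\dots,x_{3K+1}$, and every group has at most $\ell/K^2$ members. So the candidates pass independently, each with probability at least
$$(q^rp^{3K})^{|B_r|}\,p^{\ell/K}\ge n^{-(1-\delta/2)}p^{4\ell/K}=n^{-1+\delta/2-o(1)} .$$
Whp, every pool therefore contains a candidate that passes.

*Every buyer is protected.* By (1), a buyer in $B_r$ then has $y_r=y_{r+1}=\dots=y_{r+K}=x_1$. Next, apply Lemma 1 to the non-random products $x_{3K},\dots,x_{K+1}$. Except with probability $mK\rho^K=o(1)$, all buyers have $y_{2K+1}=\dots=y_{3K}$. Thus each buyer has a *stretch* of at least $K$ consecutive positions on which $y_s$ is the product promised to her in (i).

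Condition on the comparisons within $P_0$ and on all inspected ones. For a given buyer, none of her comparisons involving a product of $X$ to the left of her stretch has been inspected. So the product she holds on reaching the stretch beats all its members with probability at most $q^K$. Otherwise some $x_s$ in the stretch enters her register, and she ends with $y_s$. Since $mq^K=o(1)$, this proves (i).

No comparison involving a reserved product was inspected. By the argument of Lemma 1, a buyer's registers on $L$ and on $X$ coincide after the reserved products, except with probability $\rho^{\ell^2-1}$. A union bound over the buyers proves (ii). ■

The two bounds now combine into our main result.

**Theorem 2** *Consider a noisy market and a given product $z$. Let $k$ be the number of products of lower quality than $z$, and put $\sigma=q-(q-p)q^k$. For every fixed $\varepsilon\in(0,1)$, whp,*
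$$\min\{m,(1-\varepsilon)(\sigma m+H)\}\le N^*(z)\le(1+\varepsilon)(\sigma m+H),$$
*and a polynomial-time algorithm attains the lower bound. In particular, whp all buyers can be led to $z$ if $m\le(1-\varepsilon)H/(1-\sigma)$, and whp they cannot if $m\ge(1+\varepsilon)H/(1-\sigma)$.*

**Proof.** Note that $p\le\sigma\le q$. For the upper bound, Lemma 2(b) shows that it suffices to bound the probability of purchasing $z$ from a fixed list by $\sigma+o(1)$. Call a product *good* if it is better than $z$, and *bad* if it is worse.

Suppose first that a good product precedes $z$. The register is good on reaching $z$ if the first good product enters it and no later bad product before $z$ does. This requires at most $k$ comparisons to follow the ranking, because the first good product needs to win its entry only if a bad one precedes it. So the register is good with probability at least $q^k$, and $z$ enters it with probability at most $q^kp+(1-q^k)q=\sigma$.

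If no good product precedes $z$, then $z$ is purchased with probability at most $\min\{q,q^{n-1-k}\}$. This is $o(1)$ when $k<n/2$, and at most $q=\sigma+o(1)$ otherwise.

For the lower bound, fix a tail of length $3K$ as follows. It ends with $z$, has $\min\{k,3K-1\}$ bad products directly before $z$, and has good products elsewhere. A buyer chooses $z$ from it with probability $\sigma$ if $k<3K-1$, and with probability $q\ge\sigma$ otherwise.

If $m>\ell^2$, then $H=o(m)$. By Lemma 1 and Chebyshev's inequality, any fixed completion of the tail whp sells $z$ to at least $(\sigma-o(1))m$ buyers.

If $m\le\ell^2$, the number of buyers with $y_{3K}=z$ has standard deviation at most $\ell=o(H)$. Whp it is at least $\sigma m-o(H)$. Let $B'$ consist of $\lfloor(1-\varepsilon/2)H\rfloor$ of the other buyers, or all of them if there are fewer, and apply Lemma 3.

The last statement follows by applying the two bounds with a smaller $\varepsilon$, since $1-\sigma\ge p$. ■

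## 5. Uniform preferences and optimal shelflistings

From now on $q=1/2$, so that $\ell=\log_2n$ and $\sigma=1/2$. We first show that the designer loses control over all products at the same point (Theorem 3). We then solve his problem for general profits (Theorem 4) and measure the gain from tailoring in markets of any size (Theorem 5).

**Theorem 3** *Consider a uniform market and fix $\varepsilon>0$. If $m\le(2-\varepsilon)\log_2n\,\ln\ln n$, then whp every product is purchased by all buyers from some list, and these lists can be found in polynomial time. If $m\ge(2+\varepsilon)\log_2n\,\ln\ln n$, then whp there is no list from which all buyers purchase the same product.*

**Proof.** The second statement follows from Lemma 2(b), applied to the $n$ singletons, because $\mathbb EN_L(z)\le m/2$.

For the first, fix $z$ and divide the other products evenly into $\lceil\ell^2\rceil$ parts. Each part supplies $3K-1$ products for a tail ending in $z$, and its remaining products form a set $Q$ for Lemma 3. For a given part, whp at most $m/2+o(H)\le(1-\varepsilon/4)H$ buyers have $y_{3K}\ne z$. Take them as $B'$, discarding any excess.

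By Lemma 3(i), all buyers choose $z$ from the resulting tail $X$ with probability at least $1/2$. These events involve disjoint sets of comparisons for different parts, so they are independent. By Lemma 3(ii), one of the resulting lists sells $z$ to everybody, except with probability $2^{-\ell^2}+n^{-\omega(1)}$. A union bound over $z$ completes the proof. ■

Write the profits as $\mu_1\ge\dots\ge\mu_n$, put $\mu_{n+1}=0$, and define
$$\Pi=\sum_{j=1}^n(\mu_j-\mu_{j+1})M_j,\qquad M_j=\min\{m,\,(1-2^{-j})m+H\}.\tag{6}$$
This corresponds to sorting the shelf by increasing profit and then moving the $H$ least profitable buyers to the most profitable product.

**Theorem 4** *Consider a uniform market with given profits, and fix $\varepsilon>0$. Whp, no list earns more than $(1+\varepsilon)\Pi$, and a polynomial-time algorithm finds a list earning at least $(1-\varepsilon)\Pi$.*

**Proof.** Let $S_j$ consist of the $j$ most profitable products, with ties broken in advance. The profit of $L$ is $\sum_j(\mu_j-\mu_{j+1})N_L(S_j)$, so it suffices to compare $N_L(S_j)$ with $M_j$ for each $j$.

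From a fixed list, a buyer purchases $x_r$ with probability $2^{-r}$ if $r<n$, and with probability $2^{-(n-1)}$ if $r=n$. Hence $\mathbb EN_L(S_j)\le(1-2^{-j})m$ for $j<n$. Lemma 2(b), with accuracy $\varepsilon/2$, shows that whp $N_L(S_j)\le(1+\varepsilon)M_j$ for all $L$ and all $j<n$. For $j=n$ the inequality is immediate.

For the algorithm, choose a small $\delta>0$ and a constant $J$ with $2^{-J}\le\delta$. Let $x_r$ be the $r$-th most profitable product for $r\le3K$. By Chebyshev's inequality, whp at least $(1-2^{-j})m-o(m+H)$ buyers have $y_{3K}\in S_j$, for each $j\le J$.

If $m>\ell^2$, complete the list in a fixed way. By Lemma 1, whp only $o(m)$ choices change, and $H=o(m)$. If $m\le\ell^2$, apply Lemma 3 to the $\min\{m,\lfloor(1-\delta)H\rfloor\}$ buyers whose products $y_{3K}$ rank lowest in profit.

In both cases, whp $N_L(S_j)\ge(1-2\delta)M_j$ for all $j\le J$. For $j>J$,
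$$N_L(S_j)\ge N_L(S_J)\ge(1-2\delta)(1-2^{-J})m\ge(1-3\delta)M_j .$$
Taking $\delta\le\varepsilon/3$ finishes the proof. ■

When $m$ is much larger than $H$, sorting is thus optimal to first order, and the gain from tailoring lies within the error term. Our last result determines that gain for a single product. Recall that $G=(1+\sqrt3/2)\sqrt{2m\ln n}$.

**Theorem 5** *Consider a uniform market and a given product $z$, and fix $\varepsilon>0$. Whp,*
$$\min\Big\{m,\ \frac m2+(1-\varepsilon)(G+H)\Big\}\le N^*(z)\le\frac m2+(1+\varepsilon)(G+H),$$
*and a polynomial-time algorithm attains the lower bound.*

**Proof.** Put $w=\sqrt{2m\ln n}\le G$, and let $\delta>0$ be a constant that is small compared with $\varepsilon$.

*A martingale.* Fix a list with $x_1=z$ and a buyer. Let $h_r$ be the indicator of $y_r=z$, and put
$$\theta_r=\sum_{s=1}^{r}2^{-(r+1-s)}h_s.$$
By (1), $\theta_r$ is the probability that $h_{r+1}=1$, given her comparisons among $x_1,\dots,x_r$. We have $\theta_1=1/2$ and, for $r\ge2$,
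$$d_r:=\theta_r-\theta_{r-1}=\tfrac12(h_r-\theta_{r-1}).$$
So $(\theta_r)$ is a martingale, and $d_r$ has conditional variance $\theta_{r-1}(1-\theta_{r-1})/4$. It follows that $\mathbb E\,\theta_r(1-\theta_r)=\frac14(\frac34)^{r-1}$. Thus $d_r$ has standard deviation
$$\kappa_r=\frac14\Big(\frac{\sqrt3}2\Big)^{r-2},\qquad\text{and}\qquad\sum_{r\ge2}\kappa_r=1+\frac{\sqrt3}2 .$$
Let $\Theta_r$ and $D_r$ be the sums of $\theta_r$ and $d_r$ over all buyers.

*Reduction to boundedly many positions.* Choose a constant $J\ge2$ with $\sum_{r>J}\kappa_r\sqrt{r+1}\le\delta$. Take $C$ in Lemma 2 so large that $R>J$. There are at most $n^{r-1}$ tails of length $r$ ending in $z$. By Bernstein's inequality with $\tau=(r+1)\ln n$, whp all of them, for all $2\le r\le n$, satisfy
$$|D_r|\le\kappa_r\sqrt{r+1}\,w+(r+1)\ln n .$$
The number of buyers with $y_R=z$ equals $\Theta_R+D_R$. It therefore differs from $\Theta_J$ by at most $2\delta w+O(R^2\ell)$. By Lemma 2(a) and (2), whp every list ending in $z$ satisfies
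$$|N_L(z)-\Theta_J|\le2\delta G+\frac{H}{1-\delta}+o(G+H).\tag{7}$$

*Upper bound.* For $2\le j\le J$, let $Y_j=\sum_{r=2}^jD_r/\kappa_r$. Martingale increments are orthogonal, so each buyer contributes to $Y_j$ a bounded mean-zero variable of variance $j-1$. Apply Bernstein's inequality with $\tau=(1+\delta)(j-1)\ln n$, and take a union bound over at most $n^{j-1}$ tails. Whp, all of them satisfy $Y_j\le(1+\delta)(j-1)w+O(\ell)$. Since $\kappa_r$ is decreasing,
$$\Theta_J-\frac m2=\sum_{j=2}^{J-1}(\kappa_j-\kappa_{j+1})Y_j+\kappa_JY_J\le(1+\delta)G+O(\ell).$$
Together with (7), this settles all lists that end in $z$.

In any other list, a buyer purchases $z$ only if it beats the product that follows it. By Bernstein's inequality, whp no product loses to $z$ for more than $m/2+\sqrt{m\ln n}+\ln n\le m/2+G+H$ buyers.

*Lower bound.* If $m\le H$, Theorem 2 leads all buyers to $z$. So assume $m>H$, and hence $m/\ell\to\infty$. Set aside $J-1$ disjoint pools of $\lfloor n/(3J)\rfloor$ products other than $z$. Put $x_1=z$. For $r=2,\dots,J$, choose $x_r$ from a new pool so as to maximize $D_r$.

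By Bernstein's inequality and a union bound, whp every tail of length $r-1<J$ that ends in $z$ satisfies
$$\tfrac14\sum_b\theta_{r-1}(b)\bigl(1-\theta_{r-1}(b)\bigr)=(1+o(1))\,m\kappa_r^2 .$$
Given the earlier steps, the left side is the variance of $D_r$ for each candidate, and different candidates are independent. Apply Kolmogorov's inequality with $\gamma=\delta$ and $a=(1-\delta)\sqrt{2\ln n}$. Each candidate achieves $D_r\ge(1-\delta-o(1))\kappa_rw$ with probability at least $n^{-(1-\delta)}$, so whp some candidate does. Summing over $r$ gives, whp,
$$\Theta_J\ge\frac m2+(1-3\delta)G .$$

If $m>\ell^2$, then $H=o(G)$, and by (7) any completion of this tail attains the claimed bound.

If $m\le\ell^2$, extend the tail to length $3K$ with predetermined products from outside the pools. Given the greedy steps, the indicators $h_{3K}(b)$ are independent with means $\theta_J(b)$. Since $\sqrt m=o(G)$, whp at least $\Theta_J-o(G)$ buyers have $y_{3K}=z$. Now apply Lemma 3, with $P_0$ consisting of $z$, the pools and the predetermined products, and with $Q=P\setminus P_0$. Whp it keeps these buyers and adds $\lfloor(1-\delta)H\rfloor$ of the others, or all of them if fewer remain. ■
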